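# The Price of Pivoting: Active Set Size Control Can Force Frank-Wolfe Variants to Their Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivoting meta algorithm (PM) of Wirth, Besançon, and Pokutta keeps the active set of a Frank-Wolfe variant within Carathéodory's bound and preserves its worst-case convergence guarantees. We show that this cannot be strengthened to an instance-wise guarantee. Our results concern the away-step (AFW) and blended pairwise (BPFW) algorithms with line-search, combined with any rule that rewrites the iterate using currently active vertices.

For every $K\ge2$, we construct minimum-norm-point problems over polytopes in $\mathbb R^7$ that both algorithms solve in $2K+2$ iterations with at most $K+2$ active vertices. With at most $K+1$ active vertices, halving the primal gap takes arbitrarily many iterations, matching the worst-case bound up to a factor that depends only on $K$. We then construct one compact convex set in $\mathbb R^9$ on which both algorithms converge at any prescribed speed. On this set, every run whose active sets satisfy $\limsup_t|\mathcal S^{(t)}|/t<1$ has a primal gap of at least a prescribed $o(1/t)$ sequence infinitely often. Finally, we show that PM can slow down AFW arbitrarily on least-squares problems over the $\ell_1$-ball in $\mathbb R^6$.

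## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal C}f(x),\tag{OPT}$$
for a smooth convex function $f$ and a compact convex set $\mathcal C\subseteq\mathbb R^n$ that is accessed through linear minimization. The *Frank-Wolfe algorithm* (FW) (Frank and Wolfe, 1956) builds its iterates as convex combinations of vertices of $\mathcal C$. The vertices with positive weight form the *active set*.

FW can zig-zag for a long time (Canon and Cullum, 1968; Wolfe, 1970). The *away-step Frank-Wolfe algorithm* (AFW) (Wolfe, 1970; Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015) and the *blended pairwise Frank-Wolfe algorithm* (BPFW) (Tsuji et al., 2022) counter this by removing weight from bad active vertices. They must therefore store the active set, which may contain $t+1$ vertices after $t$ iterations.

By Carathéodory's theorem, $n+1$ vertices suffice. This bound is enforced by the *incremental representation reduction algorithm* (IRR) of Beck and Shtern (2017) and by the *pivoting meta algorithm* (PM) of Wirth et al. (2025). Wirth et al. prove that PM retains the standard convergence guarantees. In their experiments over the $\ell_1$-ball, more is true: the algorithms converge at essentially the same speed with and without PM.

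This suggests a stronger theorem, in which the modified algorithm is compared with the original one on the same instance. If PM does not satisfy such a theorem, one might hope that a better pivot rule does, or a more generous cap such as $2n$ or $2^n$. We show that all of these hopes fail.

### 1.1 Contributions

**The price of one vertex.** Theorem 4.1 gives instances in $\mathbb R^7$ on which AFW and BPFW terminate quickly, although their active sets grow to any desired size. Saving a single vertex at the peak makes the time to halve the primal gap as large as the worst-case guarantee permits, up to a factor depending on that size. This holds even for reduction rules that know the entire instance and have unlimited computing power.

**Asymptotic rates.** Theorem 5.1 gives one non-polyhedral instance in $\mathbb R^9$ that defeats all caps at once, including caps that grow like $0.99t$. The original algorithms converge linearly, or faster. The capped algorithms do not achieve $O(t^{-1-\epsilon})$ for any $\epsilon>0$.

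**Sparse signal recovery.** Theorem 6.1 exhibits the slowdown for PM applied to AFW within a problem class from the experiments of Wirth et al. (2025). One pivot turns a run of six iterations into an arbitrarily long one.

The instances are adversarial and make no claim about typical behavior. They are consistent with the worst-case guarantees of Wirth et al. (2025). All proofs are in Section 7.

## 2 Preliminaries

Let $[K]=\{1,\dots,K\}$, let $e_i$ be the $i$th unit vector, and let $\|\cdot\|$ be the Euclidean norm. A *vertex* of $\mathcal C$ is an extreme point. A *decomposition* of $x$ is a convex combination $x=\sum_{v\in\mathcal S}\alpha_vv$ of vertices with all $\alpha_v>0$. We write $x^{(t)}$ and $\mathcal S^{(t)}$ for the iterate and the active set after $t$ iterations. The *primal gap* is $h_t=f(x^{(t)})-\min_{\mathcal C}f$.

## 3 Reduced runs

### 3.1 The algorithms

Both algorithms start at a vertex. At an iterate $x$ with active set $\mathcal S$, the *FW vertex* $v$ minimizes $\langle\nabla f(x),\cdot\rangle$ over all vertices. The *away vertex* $a$ maximizes this function over $\mathcal S$, and the *local FW vertex* $w$ minimizes it over $\mathcal S$. Ties between vertices are broken arbitrarily. There are three kinds of steps.

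| Step | Direction | Gap | Largest step size |
|---|---|---|---|
| FW | $v-x$ | $\langle\nabla f(x),x-v\rangle$ | $1$ |
| away | $x-a$ | $\langle\nabla f(x),a-x\rangle$ | $\alpha_a/(1-\alpha_a)$ |
| local pairwise | $w-a$ | $\langle\nabla f(x),a-w\rangle$ | $\alpha_a$ |

AFW takes the away step if its gap is at least the FW gap, and the FW step otherwise. BPFW does the same with the local pairwise step in place of the away step. Step sizes are always chosen by exact line-search, so $h_t$ is nonincreasing. A run that reaches a minimizer stays there.

**Definition 3.1** (Reduced run). In a *reduced run* of AFW or BPFW, after each step the decomposition may be replaced by any decomposition of the same point that uses only currently active vertices. The set $\mathcal S^{(t)}$ is recorded after this replacement. An *unreduced run* makes no replacements.

These are the modifications considered by Wirth et al. (2025, Definition 3.1). PM and IRR produce reduced runs with $|\mathcal S^{(t)}|\le n+1$. Reduced runs are invariant under invertible affine changes of variables.

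### 3.2 Worst-case guarantees and slow steps

The following bound is our benchmark.

**Theorem 3.2** (Theorem 3.3, Wirth et al., 2025). *Let $\mathcal C$ have diameter $\delta$, and let $f$ be convex and $L$-smooth. Every reduced run of AFW or BPFW satisfies $h_t\le4L\delta^2/t$.*

Our lower bounds force the algorithm to zig-zag in one coordinate $\xi$. We call the vector of the remaining coordinates the *core*. Given $M>0$, a step is *slow* if the $\xi$-component of its direction has absolute value at least $M/2$.

**Lemma 3.3** (Slow steps). *Let $f(x,\xi)=F(x)+\xi^2/2$, where $F$ is convex and differentiable. Suppose that the feasible cores form a set $X$ of diameter $D$, and that $|\langle\nabla F(x),x'-x''\rangle|\le G$ for all $x,x',x''\in X$. A slow step from $\xi$ to $\xi'$ satisfies*
$$|\xi'|\le\max\{|\xi|,2G/M\}.$$
*If $|\xi|\le4G/M$, it moves the core by at most $16GD/M^2$.*

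## 4 The price of one vertex

We now state the main result.

**Theorem 4.1** (Slowdown under every reduction rule). *For every $K\ge2$, there are $K+3$ points in $\mathbb R^6\times\{0\}$, including two points $o$ and $z$, a point $b\in\mathbb R^6$, and constants $c,M_0>0$ with the following properties.*

*For $M\ge M_0$, these points and $(b,\pm M)$ are the vertices of a polytope $P\subseteq\mathbb R^7$. Let $f(x)=\frac12\|x\|^2$ and $x^{(0)}=o$. Then, for both AFW and BPFW:*

1. *Every vertex $v\ne z$ satisfies $\langle z,v-z\rangle>0$, so $z$ is the unique minimizer. There is also a vector $\ell\in\mathbb R^6\times\{0\}$, independent of $M$, with $\langle\ell,v-o\rangle>0$ for every vertex $v\neq o$.*
2. *Every unreduced run reaches $z$ after $2K+2$ iterations. Its largest active set is $\mathcal S^{(K+1)}$, which has $K+2$ vertices.*
3. *Every reduced run with $|\mathcal S^{(K+1)}|\le K+1$ satisfies $h_t\ge h_0/2$ for all $t\le cM^2$.*

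Here $L=1$, $\delta=\Theta(M)$, and $h_0$ does not depend on $M$. By Theorem 3.2, every reduced run halves the gap within $\lceil8\delta^2/h_0\rceil=O(M^2)$ iterations. Property 3 is therefore optimal for each fixed $K$.

The construction has three phases. First, $K$ FW steps collect $K$ vertices, which we call *keys*. Next, one further FW step makes all keys undesirable. Finally, the keys have to be removed before $z$ becomes the FW vertex. During the last phase, FW steps are slow.

Key $j$ wins the comparison with the FW gap only when the total weight on the keys is at most about $j$ units. The unreduced run holds one unit on each key and passes every comparison narrowly. Any other decomposition has the same total key weight and the same mean key index. If it omits a key, these two constraints make some comparison fail, and the algorithm zig-zags.

The data can be chosen rational, with encoding length $O(\log M)$ for fixed $K$ and integer $M$. The slowdown is then exponential in the input size. Taking $K=7$ gives the following consequence.

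**Corollary 4.2.** *There is a family of minimum-norm-point problems over polytopes with $12$ vertices in $\mathbb R^7$, with $\delta^2/h_0$ unbounded, that AFW and BPFW solve in $16$ iterations. With PM or IRR, they need $\Theta(\delta^2/h_0)$ iterations to halve the primal gap.*

### 4.1 Comparison to earlier work

The closest works are those of Wirth et al. (2025) and Beck and Shtern (2017), which prove upper bounds for reduced runs. The guarantees of Beck and Shtern, and those of Goldfarb et al. (2017), improve when the bound on the active set decreases. Theorem 4.1 shows that the actual iteration count can move in the opposite direction.

It is well known that away steps depend on the decomposition. The pyramidal width takes a worst case over active sets (Lacoste-Julien and Jaggi, 2015), and decomposition-invariant methods remove the dependence on structured polytopes (Garber and Meshi, 2016). Existing lower bounds typically concern vanilla FW (Canon and Cullum, 1968; Halbey et al., 2026) or whole classes of linear-oracle methods (Jaggi, 2013; Grimmer and Liu, 2026). They do not separate reduced from unreduced runs, and we are not aware of an earlier separation.

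The proofs borrow three ideas. Slow steps are the classical zig-zag. We place vertices far away so that FW steps resemble matching pursuit steps, a limit studied by Locatello et al. (2017). Our potential function quantifies the standard fact that stochastically ordered distributions with equal means coincide.

## 5 Asymptotic results

The instance in Theorem 4.1 depends on the cap, and the slowdown lasts for a finite time. Joining infinitely many copies at decreasing scales removes both restrictions.

**Theorem 5.1** (One instance for all caps). *Let $(\mu_t)_{t\ge0}$ and $(\nu_t)_{t\ge0}$ be positive sequences with $t\nu_t\to0$. There are a compact convex set $\mathcal C\subseteq\mathbb R^9$ and a starting vertex such that, for $f(x)=\frac12\|x\|^2$ and for both AFW and BPFW:*

1. *Every unreduced run satisfies $h_t\le\mu_t$ for all $t$.*
2. *Every reduced run with $\limsup_{t\to\infty}|\mathcal S^{(t)}|/t<1$ satisfies $h_t\ge\nu_t$ for infinitely many $t$.*

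The threshold $1$ is sharp, because unreduced runs satisfy $|\mathcal S^{(t)}|\le t+1$. By Theorem 3.2, the statement fails whenever $t\nu_t\to\infty$. Choosing $\mu_t=2^{-t}$ and $\nu_t=1/((t+1)\log(t+2))$ yields the following.

**Corollary 5.2.** *There is a minimum-norm-point problem over a compact convex subset of $\mathbb R^9$ on which AFW and BPFW satisfy $h_t\le2^{-t}$. With PM, IRR, or any other reduction rule that keeps the active set bounded, $\limsup_t t^{1+\epsilon}h_t=\infty$ for every $\epsilon>0$.*

## 6 Sparse signal recovery

For PM itself, no specially designed feasible region is needed.

We recall its pivot rule (Wirth et al., 2025, Algorithm 5). PM keeps the active set affinely independent. Suppose that a new vertex is an affine combination $\sum_v\beta_vv$ of the active vertices. PM then increases the weight of the new vertex until it can remove a vertex that minimizes $\alpha_v/\beta_v$ among those with $\beta_v>0$.

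**Theorem 6.1** (One pivot on the $\ell_1$-ball). *There is a constant $c>0$ such that, for all sufficiently large $M$, there are $A\in\mathbb R^{5\times6}$ and $b\in\mathbb R^5$ with the following properties. Minimize $f(x)=\frac12\|Ax-b\|^2$ over the unit $\ell_1$-ball, starting at $e_3$.*

1. *The smoothness constant is $L=\Theta(M^2)$, and $h_0>0$ is independent of $M$.*
2. *AFW reaches the minimizer in six iterations.*
3. *AFW modified with PM satisfies $h_t\ge h_0/2$ for all $t\le cM^2$.*

This matches Theorem 3.2 up to an absolute constant.

## 7 Missing proofs

### Proof of Lemma 3.3

Let the step have direction $(d,e)$, size $\eta>0$, and endpoint $(x',\xi')$. By line-search, the directional derivative at the endpoint is nonpositive:
$$\langle\nabla F(x'),d\rangle+\xi'e\le0.$$
Hence $\xi e\le\xi'e\le G$. Since $|e|\ge M/2$, the first claim follows. If $|\xi|\le4G/M$, then $\eta=|\xi'-\xi|/|e|\le16G/M^2$. The second claim follows from $\|d\|\le D$. ∎

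### Proof of Theorem 4.1

We first use a strongly convex diagonal quadratic and change variables at the end. The construction has a small parameter $\varepsilon>0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ with $K$ fixed. They are uniform in $M$, the iteration, and the run. We fix $\varepsilon$ before choosing $M_0$.

**Step 1: The instance.** Fix $\theta\in(0,1/K]$ and set
$$\kappa=1+\cos\theta,\qquad q_t=(-1)^t(\cos t\theta,\sin t\theta)\quad(0\le t\le K).$$
Then $\|q_j-q_{j-1}\|^2=2\kappa$. For $0\le t\le K$ and $j\in[K]$, define
$$\psi(t,j)=\kappa-\langle q_t,q_j-q_{j-1}\rangle
=\kappa-2(-1)^{t-j}\cos(\theta/2)\cos\big((t-j+\tfrac12)\theta\big).$$
We have $\kappa=2\cos^2(\theta/2)$ and $|t-j+\frac12|\theta<1$. Thus $\psi(t,t+1)=2\kappa$, and all other values lie in $[0,2\kappa)$. Choose $Y\in(1,2\kappa)$ such that
$$0\le\psi(t,j)<Y\qquad\text{whenever }j\ne t+1.\tag{1}$$

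We use coordinates $(p,y,r,m,s,\xi)\in\mathbb R^2\times\mathbb R^5$ and the objective
$$f=\tfrac12\|p\|^2+y+\tfrac{\varepsilon}{2}(r^2+m^2)+\tfrac{\varepsilon^4}{2}(y^2+s^2)+\tfrac12\xi^2 .$$
Let $\Lambda=200K^2$. Define the following cores, which we identify with points having $\xi=0$:
$$\begin{aligned}
o&=(q_0,\ 0,\ 0,\ 0,\ 0),\\
a_j&=\varepsilon^{-3}(q_j-q_{j-1},\ -\kappa,\ \Lambda j,\ 1,\ j),\qquad j\in[K],\\
u&=\varepsilon^{-3}(0,\ -Y,\ Y,\ 0,\ 0),\\
z&=(0,\ -\varepsilon^{-3},\ \varepsilon^{-1},\ 0,\ 0),\\
b&=\varepsilon^{-3}(0,\ \Lambda K,\ 10K-\Lambda K,\ -\Lambda/\varepsilon,\ 0).
\end{aligned}$$
Let $P$ be the convex hull of $o,u,z$, the keys $a_j$, and $b^\pm=(b,\pm M)$. Note that $s\ge0$ on $P$.

At an iterate $x$, call $V(v)=\varepsilon^3\langle\nabla f(x),v-x\rangle$ the *score* of $v$. We scale all gaps by $\varepsilon^3$ as well. The FW gap is then $-\min_PV$, the away gap is $\max_{\mathcal S}V$, and the local pairwise gap is $\max_{\mathcal S}V-\min_{\mathcal S}V$.

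Suppose that $p,m,s=O(1)$, that $y,r=O(1/\varepsilon)$, and that $|\xi|\le1$. Write $\gamma=\varepsilon r$. Then
$$\nabla f(x)=(p,\ 1+\varepsilon^4y,\ \gamma,\ \varepsilon m,\ \varepsilon^4s,\ \xi),\qquad\langle\nabla f(x),x\rangle=O(1/\varepsilon).$$
Up to $o(1)$, the scores are therefore
$$\begin{aligned}
&V(o)=0,\qquad V(z)=-1,\qquad V(u)=-Y(1-\gamma),\\
&V(a_j)=\langle p,q_j-q_{j-1}\rangle-\kappa+\Lambda j\gamma,\\
&V(b)=\Lambda K(1-\gamma)+10K\gamma-\Lambda m.
\end{aligned}\tag{2}$$
Moreover, $V(b^\pm)=V(b)\pm\varepsilon^3M\xi$ exactly.

We have $\nabla f(z)=(0,1-\varepsilon,1,0,0,0)$. Hence $\varepsilon^3\langle\nabla f(z),v-z\rangle\ge1-o(1)$ for every other generator $v$ of $P$. So $z$ is a vertex and the unique minimizer.

The linear function $-y-m/2$ vanishes at $o$ and is positive at all other generators. This makes $o$ a vertex and provides $\ell$. The points $b^\pm$ uniquely extremize $\xi$. Step 2 shows that $u$ and each key uniquely minimize a linear function. Thus all $K+5$ generators are vertices.

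**Step 2: The first $K+1$ iterations.** We claim that in every reduced run, for $0\le t\le K$, we have $\xi=0$, $\mathcal S^{(t)}\subseteq\{o,a_1,\dots,a_t\}$, and core
$$\big(q_t,\ -\kappa t,\ \Lambda t(t+1)/2,\ t,\ t(t+1)/2\big)+o(1).$$
This holds for $t=0$. If it holds for $t$, then $\gamma=o(1)$. Up to $o(1)$, (2) gives
$$V(a_j)=-\psi(t,j),\qquad V(u)=-Y,\qquad V(b^\pm)=\Lambda(K-t).$$
By (1), the unique FW vertex is $a_{t+1}$ if $t<K$, and $u$ if $t=K$. The FW gap is at least $Y-o(1)$. By (1) again, the away gap is $o(1)$ and the local pairwise gap is below $Y$ by a fixed margin. Both algorithms take the FW step.

For $t<K$, the scaled gap is $2\kappa+o(1)$. The second derivative of $f$ along the direction is $\varepsilon^{-6}(2\kappa+o(1))$. The step size is thus $\varepsilon^3(1+o(1))$, which proves the claim for $t+1$.

For $t=K$, the second derivative is $\varepsilon^{-5}(Y^2+o(1))$, and the step size is $\varepsilon^2(1/Y+o(1))$. Since $y+r$ vanishes at $u$, the iterate $x^{(K+1)}$ satisfies
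$$\gamma=1+o(1),\qquad y+r=O(1).\tag{3}$$
It also has $\xi=0$ and $(p,m,s)=(q_K,K,K(K+1)/2)+o(1)$.

We will use the following description of later steps. Consider a step of size $\varepsilon^3\lambda$ along $x-a_j$, $o-a_j$, or $u-a_j$, taken from a core of norm $O(1/\varepsilon)$. We call $\lambda$ its *length*. Its effect is
$$\Delta(p,m,s)=-\lambda(q_j-q_{j-1},1,j)+O(\varepsilon^2\lambda),\qquad\Delta(y,r)=O(\lambda),\tag{4}$$
and it multiplies $|\xi|$ by at most $1+\varepsilon^3\lambda$.

**Step 3: Unreduced runs.** At time $K+1$, the active set consists of $o$, $u$, and all keys. Each key has weight $\varepsilon^3(1+o(1))$.

Suppose that the active keys are $a_1,\dots,a_j$ with such weights, where $j\ge1$. Suppose also that (3) holds, that $\xi=0$, and that $(p,m)=(q_j,j)+o(1)$. Up to $o(1)$,
$$V(a_i)=\Lambda i-\psi(j,i),\qquad V(o)=V(u)=0,\qquad V(b^\pm)=10K-\Lambda j.$$
The away vertex is $a_j$, and the local FW vertex is $o$ or $u$. Since $\psi(j,j)=0$, the away and local pairwise gaps are $\Lambda j+o(1)$. Both exceed the FW gap $\Lambda j-10K+o(1)$.

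Unconstrained line-search would give length $\Lambda j/(2\kappa)+o(1)$, while the largest feasible length is $1+o(1)$. So $a_j$ is dropped. By (4), the hypotheses now hold for $j-1$.

After $K$ such steps, only $o$ and $u$ are active, and $m=0$. By (2), the FW vertex is $z$. The FW gap is $1+o(1)$ and the other gaps are $o(1)$. The ensuing FW step reaches $z$, because $z$ is optimal. This proves Property 2.

**Step 4: A missing key.** Suppose that $x$ satisfies (3). We claim that every decomposition of $x$ that avoids $z$ contains both $o$ and $u$.

The function $y+r$ vanishes at $o$ and $u$, and is at least $\varepsilon^{-3}$ at the keys and at $b^\pm$. The latter vertices therefore have total weight $O(\varepsilon^3)$, and they contribute $O(1)$ to $r$. It follows that $u$ has weight $\varepsilon^2(1/Y+o(1))$ and that $o$ has weight $1-o(1)$. This proves the claim.

Now fix a reduced run with $|\mathcal S^{(K+1)}|\le K+1$. By the claim, some key $a_i$ is absent from $\mathcal S^{(K+1)}$. Let $\tau=1/(10K)$. For $\omega\in\mathbb R$, define
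$$\varphi(\omega)=\min\{j\in\{1,2,\dots\}\setminus\{i\}:j\ge\omega-\tau\},$$
and introduce the potential
$$\Phi(x)=\int_0^m\varphi(\omega)\,d\omega-s.$$
On $(j-1,j]$, we have $\varphi\ge j-1$. On $(j-1+\tau,j]$, we have $\varphi\ge j$, and even $\varphi\ge j+1$ if $j=i$. Thus
$$\int_0^K\varphi\ \ge\ \sum_{j=1}^K(j-\tau)+(1-\tau)\ \ge\ \frac{K(K+1)}2+\frac45 .$$
Hence $\Phi(x^{(K+1)})\ge3/4$ for small $\varepsilon$.

We also have $1\le\varphi\le K+1$ on $(-\infty,K+1]$. On $P\cap\{m\le K+1\}$, the potential is therefore $O(1)$-Lipschitz in the core. Since $s\ge0$, on this set
$$\Phi\ge\tfrac12\quad\Longrightarrow\quad m\ge\frac1{2(K+1)}\ge\frac1{4K}.\tag{5}$$

**Step 5: The run is trapped.** Let $G$ and $D$ be as in Lemma 3.3. They depend on $K$ and $\varepsilon$, but not on $M$. Set
$$M_0=\max\{2,4G\},\qquad c=\frac{\varepsilon}{16GD}.$$
Call a step *fast* if it is of the kind described in (4), for some $j\ne i$, and starts at a point with $m\le j+\tau$.

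We prove the following by induction for $K+1\le t\le K+1+cM^2$:

- (a) Every step since time $K+1$ was slow or fast, and $z,a_i\notin\mathcal S^{(t)}$.
- (b) The fast steps have total length at most $K+1$.
- (c) $\Phi(x^{(t)})\ge1/2$ and $|\xi|\le4G/M$.

These statements hold at time $K+1$. Assume that they hold up to time $t$, where $t+1\le K+1+cM^2$.

By Lemma 3.3 and the choice of $c$, the slow steps have moved the core by at most $\varepsilon$ in total. By (4) and (b), condition (3) still holds, and
$$\|p\|\le2K+3+o(1),\qquad m\le K+o(1),\qquad s=O(1).$$
The constants here do not depend on $t$. Since $4K+8<9K$, (2) gives
$$|V(a_j)-\Lambda j|\le9K,\qquad V(o)=o(1),\qquad V(u)=o(1).$$
By (2) and (5),
$$\min\{V(b^+),V(b^-)\}\le10K-\Lambda m+o(1)<-2.\tag{6}$$
The FW vertex is therefore $b^+$ or $b^-$. In particular, neither $z$ nor $a_i$ can enter the active set.

Since $|\xi|\le1\le M/2$, every step that involves $b^+$ or $b^-$ is slow. Consider any other step. It is an away or local pairwise step, and its gap is at least the FW gap.

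For a local pairwise step, the local FW vertex is $o$ or $u$, because $o$ is active by Step 4 and all keys have larger scores. In both cases, (6) then forces the away vertex to be a key $a_j$, necessarily with $j\ne i$. Comparing the gaps gives
$$\Lambda j+9K\ge\Lambda m-10K-o(1).$$
As $\Lambda\tau=20K$, we obtain $m\le j+\tau$. The step is fast, which proves (a).

The length of this step is $O(1)$, by (4) and because $s=O(1)$ remains nonnegative. At the start of any fast step, $\varphi\le j$ on $(-\infty,m]$. Replacing $(m,s)$ by $(m-\lambda,s-j\lambda)$ therefore changes the potential by
$$j\lambda-\int_{m-\lambda}^m\varphi\ \ge\ 0.$$
The error terms in (4) sum to $O(\varepsilon^2)$ over all fast steps. All slow steps up to time $t+1$ move the core by at most $\varepsilon$ in total. Thus
$$\Phi(x^{(t+1)})\ge3/4-O(\varepsilon)\ge1/2.$$
By (5), $m$ is still positive. The total length of the fast steps equals $K-m+o(1)$, which proves (b).

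Finally, the fast steps multiply $|\xi|$ by factors whose product is at most $\exp((K+1)\varepsilon^3)\le2$. Together with Lemma 3.3, this gives $|\xi|\le4G/M$ and completes the induction.

Throughout this period, (3) gives $f(x^{(t)})\ge y\ge-O(1/\varepsilon)$. On the other hand, $f(o)=1/2$ and $f(z)=-\varepsilon^{-3}(1+o(1))$. Hence $h_t\ge h_0/2$ for small $\varepsilon$. Monotonicity covers the times before $K+1$, and Property 3 follows.

**Step 6: Normalization.** The invertible affine map
$$(p,y,r,m,s,\xi)\mapsto\big(p,\ \varepsilon^2y+\varepsilon^{-2},\ \sqrt\varepsilon\,r,\ \sqrt\varepsilon\,m,\ \varepsilon^2s,\ \xi\big)$$
turns $f$ into $\frac12\|\cdot\|^2$ up to an additive constant. It preserves runs and primal gaps, and it turns the inequalities of Step 1 into Property 1. The data are rational if $\cos\theta$, $\sin\theta$, $Y$, $\sqrt\varepsilon$, and $M$ are chosen rational. ∎

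### Proof of Theorem 5.1

We construct copies $P_1,P_2,\dots$ of the polytopes from Theorem 4.1. Let $o_j$ and $z_j$ be the starting and optimal vertices of $P_j$. Let $Q_j$ be the convex hull of its vertices other than $z_j$.

Stage $j$ receives linearly independent points $z_{j-1},o_j\in\mathbb R^9$ with $f(z_{j-1})>f(o_j)$, and an open neighborhood $N_j$ of $o_j$. For $j=1$, take any such points and $N_1=\mathbb R^9$.

**Step 1: Parameters.** Choose an integer $n_j\ge j$ with $\nu_{n_j}\le f(z_{j-1})-f(o_j)$. Put
$$K_j=(j+1)n_j,\qquad T_j=\sum_{l=1}^j(2K_l+3),\qquad T_0=0.$$
Choose a closed ball $B_j\subseteq N_j$ centered at $o_j$, of radius at most $1/j$, on which $f$ varies by at most $\min_{t\le T_j}\mu_t$.

Let $P,o,z,\ell,c,M_0$ be given by Theorem 4.1 for $K=K_j$. Denote the initial primal gap of that instance by $H$. We choose $M$ below.

**Step 2: Embedding $P$.** Write $z_{j-1}=ao_j+e$ with $a\in\mathbb R$ and $0\ne e\perp o_j$. Rescale $\ell$ so that $\|\ell\|=\|e\|/2$.

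For small $\sigma>0$, the Gram matrix of $(o_j,e)$ minus that of $(\sigma o,\ell)$ is positive definite. The difference is thus the Gram matrix of some $g_1,g_2\in\mathbb R^2$. Some orthogonal map of $\mathbb R^9$ sends $(\sigma o,g_1)$ to $o_j$ and $(\ell,g_2)$ to $e$. Its restriction $U$ to $\mathbb R^7$ satisfies $U^\top o_j=\sigma o$ and $U^\top e=\ell$.

Define
$$E(x)=o_j+\sigma U(x-o)=w+\sigma Ux.$$
The vector $w$ is nonzero and orthogonal to the range of $U$. Hence
$$f(E(x))=\tfrac12\|w\|^2+\tfrac{\sigma^2}2\|x\|^2,$$
so $E$ preserves runs.

Set $\sigma=\rho/M$. Since $P$ has diameter $O(M)$, we can fix $\rho>0$ such that $E(P)$ lies in the interior of $B_j$ for all large $M$. For every vertex $v\ne o$ and all large $M$,
$$\langle z_{j-1},E(v)-o_j\rangle=\sigma\big(a\sigma\langle o,v-o\rangle+\langle\ell,v-o\rangle\big)>0,\tag{7}$$
because both inner products in the middle expression are independent of $M$.

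Since $t\nu_t\to0$, we can take $M$ so large that $R_j=\lfloor cM^2\rfloor$ also satisfies
$$R_j\ge j,\qquad\nu_{R_j}\le\sigma^2H/2.\tag{8}$$
Set $P_j=E(P)$ and $z_j=E(z)$.

**Step 3: The next starting point.** By Property 1 of Theorem 4.1, $\min_{x\in Q_j}\langle z_j,x\rangle>\|z_j\|^2$. Also, $\langle w,x\rangle=\|w\|^2>0$ on $P_j$. For a suitable $\lambda$, the vector $d=z_j-\lambda w$ therefore satisfies
$$\langle z_j,d\rangle<0,\qquad\langle x,d\rangle>0\quad(x\in Q_j).$$
These signs show that $d$ is not a multiple of $z_j$.

Put $o_{j+1}=z_j+\zeta d$ with $\zeta>0$ small. We claim that the following hold for $v=v'=o_{j+1}$:

- (i) $v$ lies in the interior of $B_j$, and $\langle z_{j-1},v-o_j\rangle>0$.
- (ii) $\langle x,v-z_j\rangle>0$ for all $x\in Q_j$.
- (iii) $\langle v,x-v'\rangle>0$ for all $x\in P_j$.

Condition (i) follows by continuity from $v=z_j$, using (7). Condition (ii) follows from the choice of $d$. For (iii), it suffices to check the vertices $x$ of $P_j$. For $x=z_j$, the expression equals $-\zeta\langle z_j,d\rangle-\zeta^2\|d\|^2>0$. For the others, it is positive by continuity from $\zeta=0$.

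By compactness, (i)–(iii) hold for all $v,v'$ in some open neighborhood $N_{j+1}$ of $o_{j+1}$. By (iii) and convexity, $f(z_j)>f(o_{j+1})$. This completes stage $j$.

The balls $B_j$ are nested and shrink to a point $x^*$. Let
$$\mathcal C=\operatorname{conv}\Big(\{x^*\}\cup\bigcup_{j\ge1}P_j\Big).$$
This is the convex hull of a compact set, so it is compact. The point $x^*$ and all $P_l$ with $l>j$ lie in $N_{j+1}$. By (iii), $x^*$ minimizes $f$ over $\mathcal C$. By (7) and (i), $o_1$ uniquely minimizes $\langle z_0,\cdot\rangle$ over $\mathcal C$. It is thus a vertex, and we start there.

**Step 4: Runs visit the stages in order.** Recall that $\nabla f(x)=x$. At $x\in Q_j$, the vertex $z_j$ has a smaller inner product with the gradient than every point of an earlier stage, by (iii). The same holds for later stages and $x^*$, by (ii). So every FW vertex lies in $P_j$.

A run that is at $o_j$ therefore behaves as a run on $P_j$ until its first FW step toward $z_j$. That step ends at $z_j$, which minimizes $f$ over $P_j$.

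At $z_j$, no point of $P_1,\dots,P_j$ has a smaller inner product with the gradient than $z_j$, but $o_{j+1}$ does. By (7) and (i) for stage $j+1$, the unique FW vertex is $o_{j+1}$. The active set is $\{z_j\}$, so an FW step is taken. It ends at $o_{j+1}$, because $\langle o_{j+1},o_{j+1}-z_j\rangle<0$ by (iii).

**Step 5: The rates.** By Property 2 of Theorem 4.1, an unreduced run lies in $P_j\subseteq B_j$ for $T_{j-1}\le t<T_j$. Since $x^*\in B_j$, the choice of $B_j$ gives $h_t\le\mu_t$.

Now consider a reduced run with $\limsup_t|\mathcal S^{(t)}|/t<1$, and let $j$ be large. If the run has not reached $o_j$ by time $n_j$, it is still in an earlier stage. Then
$$h_{n_j}\ge f(z_{j-1})-f(o_j)\ge\nu_{n_j}.$$

Otherwise, it reaches $o_j$ at some time $t_j\le n_j$. For $t=t_j+K_j+1$, we have $(K_j+2)/t\ge(j+1)/(j+2)$. As $j$ is large, the hypothesis forces $|\mathcal S^{(t)}|\le K_j+1$. Property 3 of Theorem 4.1, monotonicity, and (8) give
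$$h_{R_j}\ge h_{t_j+R_j}\ge\sigma^2H/2\ge\nu_{R_j}.$$
Since $n_j,R_j\ge j$, we have $h_t\ge\nu_t$ for infinitely many $t$. ∎

### Proof of Theorem 6.1

We again use a small parameter $\varepsilon$, fixed before $M$. On $(p,y,\xi)\in\mathbb R^3\times\mathbb R\times\mathbb R$, let
$$g(p,y,\xi)=\tfrac12\|p\|^2+y+\tfrac{\varepsilon^2}2y^2+\tfrac12\xi^2.$$
Define
$$\begin{aligned}
d_1&=(1,2,0,-115),&d_2&=(1,0,2,-113),\\
d_3&=(1,-2,0,16),&d_4&=(1,0,-2,14),
\end{aligned}$$
and $d_5=(-0.01,0,0,-1)$.

Since $d_1+d_3=d_2+d_4$, there is an affine map $\pi:\mathbb R^6\to\mathbb R^5$ that sends $e_1,e_2,-e_1,-e_2$ to $(d_1/\varepsilon,0),\dots,(d_4/\varepsilon,0)$, respectively, and satisfies
$$\begin{aligned}
\pi(e_3)&=0,&\pi(e_4)&=(49.6,\ 32.8,\ 32,\ -1.498/\varepsilon,\ 0),\\
\pi(e_5)&=(d_5/\varepsilon,M),&\pi(e_6)&=(d_5/\varepsilon,-M).
\end{aligned}$$
Up to an additive constant, $f=g\circ\pi$ has the form $\frac12\|Ax-b\|^2$, and $L=\Theta(M^2)$.

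Use the scores $V(v)=\varepsilon\langle\nabla f(x),v-x\rangle$. Suppose that $\pi(x)=(p,y,0)=O(1)$. Up to $o(1)$, the vertex with image $(d_j/\varepsilon,0)$, for $j\le4$, has score $\langle(p,1),d_j\rangle$. Up to the same error,
$$V(e_3)=0,\qquad V(e_4)=-1.498,\qquad V(e_5)=V(e_6)=-1-p_1/100.$$
Since $V$ is affine, $V(-v)=V(e_1)+V(-e_1)-V(v)$. As long as $p_1\ge0$, the vertices $-e_3,\dots,-e_6$ thus have scores at least $V(e_1)+V(-e_1)-o(1)$.

The $p$-part of each of $d_1,\dots,d_4$ has squared norm $5$. An FW step toward the corresponding vertex, at score $-5\lambda$, therefore has size $\varepsilon(\lambda+o(1))$ and moves the core by $\lambda d_j+o(1)$. An away step at score $5\lambda$ moves it by $-\lambda d_j+o(1)$, provided that enough weight is available.

The unreduced run follows by induction. Its limits as $\varepsilon\to0$ are:

| $t$ | $p$ | $V(e_1)$ | $V(e_2)$ | $V(-e_1)$ | $V(-e_2)$ | Next step |
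|---|---|---|---|---|---|---|
| 0 | $(0,0,0)$ | $-115$ | $-113$ | $16$ | $14$ | toward $e_1$, $\lambda=23$ |
| 1 | $(23,46,0)$ | $0$ | $-90$ | $-53$ | $37$ | toward $e_2$, $\lambda=18$ |
| 2 | $(41,46,36)$ | $18$ | $0$ | $-35$ | $-17$ | toward $-e_1$, $\lambda=7$ |
| 3 | $(48,32,36)$ | $-3$ | $7$ | $0$ | $-10$ | toward $-e_2$, $\lambda=2$ |
| 4 | $(50,32,32)$ | $-1$ | $1$ | $2$ | $0$ | away from $-e_1$, $\lambda=0.4$ |
| 5 | $(49.6,32.8,32)$ | $0.2$ | $0.6$ | $0$ | $-0.4$ | toward $e_4$ |

At $t=4$, the away gap $2$ exceeds the FW gap $1.5$, which is attained at $e_5$ and $e_6$. At $t=5$, those two vertices have score $-1.496$, so $e_4$ is the unique FW vertex.

The gradients of $g$ at $\pi(e_4)$ and at $\pi(x^{(5)})$ have the same limit, and both have zero $\xi$-component. Hence $e_4$ also uniquely minimizes $\langle\nabla f(e_4),\cdot\rangle$ over the ball. It is therefore optimal, and the sixth step reaches it. In particular, $h_0=(1.498+o(1))/\varepsilon$ is independent of $M$.

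With PM, the iterates up to $x^{(4)}$ are the same, since $e_3,e_1,e_2,-e_1$ are affinely independent. The next vertex is the affine combination
$$-e_2=e_1+(-e_1)-e_2.$$
The vertices $e_1$ and $-e_1$ have weights $\varepsilon(23+o(1))$ and $\varepsilon(7+o(1))$, so PM removes $-e_1$. The remaining active vertices have scores at most $1+o(1)$.

Fix a small $\varepsilon$, and call $\pm e_5,\pm e_6$ the *long* vertices. Their images have $|\xi|=M$. By continuity, there is a $\rho\in(0,1]$, independent of $M$, with the following property. If the core is within distance $\rho$ of its value at time $4$ and $|\xi|\le\rho$, then:

- the average of $V(e_5)$ and $V(e_6)$ is below $-1.499$;
- all vertices that are not long have scores above $-1.499$;
- the vertices $e_3,e_1,e_2,-e_2$ have scores below $1.1$.

While the run remains in this region, the FW vertex is long, and an away step can only be taken from a long vertex. No other vertex enters the active set. For $M\ge2$, all steps are therefore slow in the image of $\pi$.

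Apply Lemma 3.3 to $g$, noting that $G$ and $D$ are independent of $M$. For large $M$, it keeps $|\xi|\le2G/M\le\rho$ and bounds each movement of the core by $16GD/M^2$. The run stays in the region for at least $\lfloor cM^2\rfloor$ further steps, where $c=\rho/(16GD)$.

In this region $g=O(1)$, while $g(\pi(e_3))=0$ and $g(\pi(e_4))=-h_0$. Thus $h_t\ge h_0/2$ for all $t\le cM^2$, provided that $\varepsilon$ was chosen small enough. ∎
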